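# A loss-normalized empirical Fisher method for logistic regression with a condition-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Fisher preconditioners need only per-example gradients, but they can misjudge curvature badly. We study the version in which each gradient outer product is divided by the loss of its example. For logistic regression with centered log-concave covariates, we prove that this method, run with an absolute step size, shrinks the optimality gap by an absolute factor per iteration. With high probability this holds for all labelings and all starting points of norm at most $R$, once $n\gtrsim Rd\log^3 n$. The contraction lasts until the loss is of order $d\log^3 n/n$, and forever if the maximum likelihood estimator has norm at most $R$. The estimator is then computed to accuracy $\varepsilon$ in $O(\log(R/\varepsilon))$ iterations, whatever the dimension and covariance. We prove the same bound for Newton's method with backtracking from the origin. Earlier global bounds grow polynomially in $R$ or $n$. Normalizing by any other power of the loss destroys the guarantee.

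## 1. Introduction

Logistic regression fits covariates $a_i\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$ by minimizing an average of $n$ losses,

$$
F(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\log\bigl(1+e^{-y_ia_i^{\mathsf T}\theta}\bigr). \tag{1}
$$

The problem becomes ill-conditioned as the labels become predictable. For standard Gaussian covariates with $d\ge2$, the Hessian at a parameter of norm $R\ge1$ has condition number of order $R^2$. Its flat direction moves with the parameter, so whitening the data does not remove it.

Global analyses of Newton-type methods rest on quasi-self-concordance or Hessian stability [1–4], and their iteration counts are polynomial in $R$. Ball acceleration [5] needs about $(R\sqrt d)^{2/3}$ linear solves for isotropic covariates. Interior-point methods [6] replace the power of $R$ by a factor $\sqrt n$. All these bounds hold for arbitrary data.

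For random covariates the statistical picture is sharper. In the Gaussian logistic model the estimator begins to exist at $n\asymp Rd$ [7–9], and Chardon, Lerasle and Mourtada [9] bound the empirical Hessian from below near the true parameter at that sample size. The Newton–Stein method [10] exploits the form of the Gaussian Hessian, with constants that depend on the parameter norm. We know of no earlier global contraction factor for (1) that is independent of $R$, $d$ and $n$.

Natural gradient implementations often use the empirical Fisher matrix $\frac1n\sum_i\nabla\ell_i\nabla\ell_i^{\mathsf T}$ in place of the Fisher matrix. Kunstner, Balles and Hennig [11] show that it can be a poor preconditioner even for linear models. Wu, Yu, Zhang and Woodland [12] rescale its terms and prove convergence in continuous time, assuming that the per-example gradients stay linearly independent. That assumption requires $n\le d$, and their rate for cross-entropy is sublinear. This leaves open whether a matrix of this kind can give a condition-free global rate with finite steps, noisy labels and $n>d$.

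We answer this question for (1) with centered log-concave covariates, using

$$
\theta^{k+1}=\theta^k-\eta B(\theta^k)^{-1}\nabla F(\theta^k),\qquad
B=\frac1n\sum_{i=1}^n\frac{\nabla\ell_i\nabla\ell_i^{\mathsf T}}{\ell_i}. \tag{2}
$$

The matrix itself is known. Up to a factor of two, it is the Gauss–Newton matrix for the square roots of the losses. Its one-term form gives the step size of Orvieto and Xiao [13], and its form for sums is the pullback correction of Zhang and Shen [14] and Zhang, Zhang and Lin [15].

The paper contains three groups of results.

- **Gradient domination and step length.** Proposition 3.3 bounds the optimality gap by the gradient, with a constant that does not depend on the norm of the parameter. Proposition 3.4 shows that the step in (2) stays where a quadratic model is accurate, however large the loss is.

- **Global convergence at an absolute rate.** Theorems 3.5 and 3.6 give a constant contraction factor for (2), uniformly over labelings. In the logistic model the sample size matches the existence threshold up to logarithms. Theorem 3.7 extends the rate to Newton's method and to a variant that factors only one matrix.

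- **Necessity of the normalization.** Proposition 4.1 shows that no other power of the loss gives this guarantee with a fixed step. Neither do the exact Fisher matrix or the classical majorizing weights.

Section 2 fixes notation and the condition on the design. Section 3 contains the analysis, Section 4 treats other weights, and Section 5 lists what remains open. Appendix A holds the longer convergence proofs, and Appendix B verifies the design condition.

## 2. Preliminaries

### 2.1. The logistic loss and the normalized matrix

Let $\Sigma\succ0$ be the covariance of the covariates, and put $\|\theta\|_\Sigma^2=\theta^{\mathsf T}\Sigma\theta$. Every method below is invariant under invertible linear changes of the covariates. For the analysis we may therefore replace $\theta$ by $\Sigma^{1/2}\theta$ and use the signed vectors $x_i=y_i\Sigma^{-1/2}a_i$. The methods do not need to know $\Sigma$.

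We write $\mathbb E$ for the average over a probability measure $\mu$ of vectors $x$, usually the empirical measure of the $x_i$. Define the scalar functions

$$
\ell(z)=\log(1+e^{-z}),\qquad \sigma=-\ell'=\frac1{1+e^z},\qquad w=\frac{\sigma^2}{\ell},\qquad h=\ell+z\sigma .
$$

With $z=x^{\mathsf T}\theta$, the objective, gradient, Hessian and preconditioner are

$$
F=\mathbb E\,\ell,\qquad g=-\mathbb E[\sigma x],\qquad H=\mathbb E[\ell''xx^{\mathsf T}],\qquad B=\mathbb E[wxx^{\mathsf T}].
$$

We set $F_*=\inf F\ge0$.

Since $\ell=-\log(1-\sigma)$, we have $\sigma\le\ell\le\sigma/(1-\sigma)$. Together with $\ell''=\sigma(1-\sigma)$, this gives

$$
\ell''\le w\le1,\qquad H\preceq B. \tag{3}
$$

The difference $H-B$ is also the quantity in the local stability criterion of [15]. The Cauchy–Schwarz inequality gives

$$
(g^{\mathsf T}v)^2\le F\,v^{\mathsf T}Bv\qquad(v\in\mathbb R^d). \tag{4}
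$$

The function $h$ is even, because $\ell(-z)=\ell(z)+z$ and $\sigma(-z)=1-\sigma(z)$. Hence $0\le h\le(1+|z|)e^{-|z|}$. Also $\ell\ge\sigma\ge\frac12e^{-|z|}$. With $\phi(z)=(1+|z|)^2e^{-|z|}$, we obtain

$$
h\le\phi,\qquad \frac{h^2}{\ell}\le2\phi,\qquad (1+z^2)\ell''\le\phi. \tag{5}
$$

Finally, $z\sigma=h-\ell$ yields the identities

$$
wz^2=\ell-2h+\frac{h^2}{\ell},\qquad wz+\sigma=\frac{\sigma h}{\ell}. \tag{6}
$$

### 2.2. A local norm

Write $\theta=tu$, where $t=\|\theta\|$ and $u$ is a unit vector, arbitrary if $t=0$. Put

$$
\tau=\sqrt{1+t^2},\qquad \kappa=\tau F .
$$

Decompose a vector as $v=\alpha\tau u+\xi$ with $\xi\perp u$, and define

$$
\|v\|_\theta^2=\alpha^2+\|\xi\|^2=\|v\|^2-\frac{(\theta^{\mathsf T}v)^2}{\tau^2}. \tag{7}
$$

Then $\|v\|\le\tau\|v\|_\theta$ and $\|\theta\|_\theta\le1$. The matrix of this quadratic form is $(I+\theta\theta^{\mathsf T})^{-1}$, so the dual norm of the gradient is

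$$
\gamma=\bigl(\|g\|^2+(\theta^{\mathsf T}g)^2\bigr)^{1/2}.
$$

Up to constants, $\|v\|_\theta^2/\tau$ is the form of the Gaussian population Hessian used in [9].

### 2.3. Regular designs

Let $K\ge1$ and $0\le\rho\le1$. We call $\mu$ **$(K,\rho)$-regular** if $\mathbb E\,xx^{\mathsf T}\preceq KI$ and the following holds. For every unit vector $u$, every $\xi\perp u$ with $\|\xi\|\le1$, every $\alpha\in\mathbb R$ and every positive $s\ge\rho$, the variables $p=x^{\mathsf T}u$ and $r=x^{\mathsf T}\xi$ satisfy

$$
\mathbb E\bigl[(1+r^2)\,\mathbf 1\{|p|\le s(1+|r|)\}\bigr]\le Ks, \tag{8}
$$

$$
\mathbb E\bigl[(\alpha p/s+r)^2\,\mathbf 1\{|p|\le s\}\bigr]\ge\frac sK\bigl(\alpha^2+\|\xi\|^2\bigr)\qquad\text{if }s\le1. \tag{9}
$$

Thus slabs through the origin carry mass proportional to their width, down to the resolution $\rho$. By homogeneity, (9) extends to every $\xi\perp u$. All the integrands are even in $x$, so regularity does not depend on the labels.

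**Proposition 2.1.** *There are absolute constants $K$ and $C_*$ with the following property. Let $a_1,\dots,a_n$ be independent copies of a centered log-concave vector with covariance $\Sigma\succ0$. Let $0<\delta<1/2$, $L=\log(2n/\delta)$, and suppose that $\rho=C_*dL^3/n\le1$. With probability at least $1-\delta$, the empirical measure of the $x_i$ is $(K,\rho)$-regular for every labeling. The population measure is $(K,0)$-regular for every labeling rule.*

The proof, in Appendix B, combines relative deviation bounds for slabs and wedges with a bound on the few largest projections.

## 3. Loss-normalized Fisher descent

Throughout this section $\mu$ is $(K,\rho)$-regular. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change between occurrences.

### 3.1. Curvature at a fixed parameter

**Proposition 3.1.** *If $\tau\rho\le1$, then for all $v\in\mathbb R^d$ and $\xi\perp u$:*

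*(a) $c\|v\|_\theta^2/\tau\le v^{\mathsf T}Hv\le C\|v\|_\theta^2/\tau$;*

*(b) $\kappa\ge c$;*

*(c) each of $|\theta^{\mathsf T}g-F|$, $|\theta^{\mathsf T}B\theta-F|$ and $\mathbb E[h^2/\ell]$ is at most $C/\tau$;*

*(d) $\xi^{\mathsf T}B\xi\le CF\kappa^{-2/3}\|\xi\|^2$ and $v^{\mathsf T}Bv\le CF\|v\|_\theta^2$.*

The proof sums (8) over slabs of increasing width and is given in Appendix A.1.

**Corollary 3.2.** *If $\tau\rho\le1/2$ and $\|v\|_\theta\le1/2$, then*

$$
\frac c\tau\|v\|_\theta^2\le F(\theta+v)-F(\theta)-g^{\mathsf T}v\le\frac C\tau\|v\|_\theta^2 . \tag{10}
$$

*Proof.* For $0\le s\le1$, let $\theta_s=\theta+sv$ and $\tau_s=\tau(\theta_s)$. Since $\tau$ is $1$-Lipschitz and $\|v\|\le\tau/2$, we have $\tau/2\le\tau_s\le3\tau/2$. The quantity

$$
\tau_s^2\|v\|_{\theta_s}^2=\|v\|^2+\|\theta_s\|^2\|v\|^2-(\theta_s^{\mathsf T}v)^2
$$

does not depend on $s$. Hence $\|v\|_{\theta_s}^2/\tau_s=(\tau/\tau_s)^3\|v\|_\theta^2/\tau$. Apply Proposition 3.1(a) at $\theta_s$ and use Taylor's formula. ∎

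### 3.2. Gradient domination

The smallest Hessian eigenvalue is of order $\tau^{-3}$, so strong convexity gives a poor bound on the gap. The next inequality has no such factor and does not require a minimizer.

**Proposition 3.3.** *If $\tau\rho\le1/2$, then*

$$
F\,(F-F_*)\le C\gamma^2,\qquad\text{and hence}\qquad g^{\mathsf T}B^{-1}g\ge c\,(F-F_*). \tag{11}
$$

*Proof.* Proposition 3.1(c) gives $F\le\gamma+C/\tau$. Let $c_2$ be the lower constant in (10).

If $\gamma\ge c_2/(2\tau)$, then $F\le C\gamma$, and the first claim follows from $F_*\ge0$.

If $\gamma<c_2/(2\tau)$, then $F\le C/\tau$. On the ellipsoid $\|v\|_\theta\le1/2$,

$$
F(\theta+v)-F(\theta)\ge-\gamma\|v\|_\theta+\frac{c_2}\tau\|v\|_\theta^2 .
$$

The right side is positive on the boundary. By convexity, $F$ attains its global minimum inside the ellipsoid. Minimizing the right side gives $F-F_*\le\tau\gamma^2/(4c_2)$, which proves the first claim.

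Proposition 3.1(d) implies $g^{\mathsf T}B^{-1}g\ge\gamma^2/(CF)$, and the second claim follows. ∎

### 3.3. The length of the step

**Proposition 3.4.** *Let $\tau\rho\le1$, $v=-B^{-1}g$ and $\bar\theta=\theta+v$. Then*

$$
\|v\|_\theta\le C,\qquad \|\bar\theta\|\le C\bigl(1+\tau\kappa^{-1/3}\bigr). \tag{12}
$$

*Proof.* The matrix $B$ is invertible by (3) and Proposition 3.1(a). By (6),

$$
B\bar\theta=B\theta-g=\mathbb E\Bigl[\frac{\sigma h}{\ell}\,x\Bigr].
$$

Take the inner product with $\bar\theta$ and apply Cauchy–Schwarz to the factors $\sigma x^{\mathsf T}\bar\theta/\sqrt\ell$ and $h/\sqrt\ell$. This gives

$$
\bar\theta^{\mathsf T}B\bar\theta\le\mathbb E[h^2/\ell]\le C/\tau. \tag{13}
$$

Since $B\succeq H$, Proposition 3.1(a) yields $\|\bar\theta\|_\theta\le C$. The first claim follows from $\|\theta\|_\theta\le1$.

Write $\bar\theta=\alpha\tau u+\xi$, so that $|\alpha|\le C$ and $\|\xi\|\le C$. It remains to show $|\alpha|\le C\kappa^{-1/3}$. This is immediate when $\kappa$ is below any fixed constant. Above a suitable constant, Proposition 3.1(c) gives $\tau^2u^{\mathsf T}Bu\ge\theta^{\mathsf T}B\theta\ge F/2$. The triangle inequality in the $B$-norm, (13) and Proposition 3.1(d) then give

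$$
|\alpha|\sqrt{F/2}\le\sqrt{\bar\theta^{\mathsf T}B\bar\theta}+\sqrt{\xi^{\mathsf T}B\xi}\le C\sqrt F\,\bigl(\kappa^{-1/2}+\kappa^{-1/3}\bigr).\qquad∎
$$

*Remark 3.1.* A badly misclassified example has $\sigma\approx1$ and $w\approx1/|z|$. Its contributions to $B\theta$ and $g$ therefore cancel, up to an exponentially small term. This is why the bound (13) is unaffected by the number or severity of the errors.

### 3.4. Global convergence

#### 3.4.1. Regular designs

**Theorem 3.5.** *There are constants $\eta_0,c_0,C_0,c>0$, depending only on $K$, with the following property. Run (2) with $0<\eta\le\eta_0$ from any point with $\tau(\theta^0)\rho\le c_0$. Let $N\le\infty$ be the first index with $F(\theta^N)<C_0\rho$. For every $k<N$,*

$$
F(\theta^{k+1})-F_*\le(1-c\eta)\bigl(F(\theta^k)-F_*\bigr), \tag{14}
$$

$$
\tau(\theta^{k+1})\le\max\Bigl\{\tau(\theta^0),\ \frac{C_0}2,\ \frac{C_0}{2F(\theta^k)}\Bigr\}. \tag{15}
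$$

*Proof.* Consider a point with $\tau\rho\le1/2$, and let $v=-B^{-1}g$. By (12) we can choose $\eta_0\le1$ so that $\|\eta v\|_\theta\le1/2$. Proposition 3.1(a) and (3) give $\|v\|_\theta^2/\tau\le Cv^{\mathsf T}Bv=Cg^{\mathsf T}B^{-1}g$. Hence (10) yields

$$
F(\theta+\eta v)\le F(\theta)-\eta(1-C\eta)\,g^{\mathsf T}B^{-1}g .
$$

After decreasing $\eta_0$, (11) gives the contraction (14) at this point.

By (12), there is $C_3\ge2$ such that $\tau\ge C_3$ and $\kappa\ge C_3$ together imply $\|\bar\theta\|\le\tau/2\le t$. In that case $\theta+\eta v=(1-\eta)\theta+\eta\bar\theta$ has norm at most $t$. In the remaining case $\tau<C_3\max\{1,1/F\}$, and $\|\eta v\|\le\tau/2$. In both cases,

$$
\tau(\theta+\eta v)\le\max\{\tau,\ 2C_3,\ 2C_3/F\}. \tag{16}
$$

Set $C_0=4C_3$ and $c_0=1/C_0$, and argue by induction on $k<N$. Suppose that $\tau\rho\le1/2$ at $\theta^0,\dots,\theta^k$. Then (14) holds up to index $k$, so the losses are nonincreasing and (16) gives (15). Each entry in (15), multiplied by $\rho$, is at most $1/2$, because $\rho\le\tau(\theta^0)\rho\le c_0$ and $F(\theta^k)\ge C_0\rho$. This completes the induction. ∎

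#### 3.4.2. Log-concave designs

The next statement is in the original coordinates.

**Theorem 3.6.** *There are absolute constants $\eta_0,c,C>0$ with the following property. Let $a_1,\dots,a_n$ be independent copies of a centered log-concave vector with covariance $\Sigma\succ0$. Let $R\ge1$, $0<\delta<1/2$, $L=\log(2n/\delta)$ and*

$$
n\ge CRdL^3 .
$$

*With probability at least $1-\delta$, the following hold for (2), simultaneously for all labelings, all $\|\theta^0\|_\Sigma\le R$ and all $0<\eta\le\eta_0$.*

*(a) The contraction (14) holds at every step until the loss first falls below $CdL^3/n$.*

*(b) If $F$ has a minimizer $\hat\theta$ with $\|\hat\theta\|_\Sigma\le R$, then (14) holds for every $k$, and*

$$
\|\theta^k-\hat\theta\|_\Sigma^2\le CR^4(1-c\eta)^k .
$$

*If the labels are drawn from the logistic model with a parameter of $\Sigma$-norm at most $R$, then with probability at least $1-2\delta$ a minimizer exists and the conclusions of (b) hold.*

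The proof, in Appendix A.2, shows that $F_*\ge c/R$ in the last two cases, so the threshold in Theorem 3.5 is never reached.

*Remark 3.2.* With $\eta=\eta_0$, accuracy $\|\theta^k-\hat\theta\|_\Sigma\le\varepsilon$ takes $O(\log(R/\varepsilon))$ iterations. The logarithm of $R$ is necessary for this method, since one step multiplies $\tau$ by at most $3/2$. Part (a) also covers separable labels. For these, $O(\log n)$ iterations from the origin reach loss $CdL^3/n$.

### 3.5. Newton's method and total cost

Let $M(\theta)$ be symmetric matrices such that, whenever $\tau\rho\le1$,

$$
\frac{\|v\|_\theta^2}{\Lambda\tau}\le v^{\mathsf T}M(\theta)v\le\frac{\Lambda\|v\|_\theta^2}{\tau}\qquad(v\in\mathbb R^d). \tag{17}
$$

By Proposition 3.1(a), the Hessian is one such choice, with $\Lambda$ depending only on $K$. Backtracking moves along $v=-M^{-1}g$ with the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ such that

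$$
F(\theta+\eta v)\le F(\theta)+\tfrac14\eta\,g^{\mathsf T}v. \tag{18}
$$

**Theorem 3.7.** *There are $c,C>0$, depending only on $K$ and $\Lambda$, with the following property. Start backtracking at $\theta^0=0$. Until the loss first falls below $C\rho$, every iterate has $\kappa\le C$, every iteration tests at most $C$ step sizes, and*

$$
F(\theta^{k+1})-F_*\le(1-c)\bigl(F(\theta^k)-F_*\bigr).
$$

The proof, in Appendix A.3, shows that the search direction points toward the origin whenever $\kappa$ is large.

*Remark 3.3.* Let $\hat\Sigma=\frac1n\sum_ia_ia_i^{\mathsf T}$ and take

$$
M(\theta)^{-1}=\sqrt{1+\theta^{\mathsf T}\hat\Sigma\theta}\;\bigl(\hat\Sigma^{-1}+\theta\theta^{\mathsf T}\bigr).
$$

This is a rank-one correction of the inverse covariance, as in [10]. In whitened coordinates, regularity gives $K^{-1}I\preceq\hat\Sigma\preceq KI$, where the lower bound is (9) with $s=1$. Hence (17) holds with $\Lambda=K^{3/2}$. In the setting of Theorem 3.6(b), with a larger absolute constant, an optimality gap of $\varepsilon$ therefore costs

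$$
O\bigl(nd^2+nd\log(1/\varepsilon)\bigr)
$$

operations. That is one least-squares factorization and $O(\log(1/\varepsilon))$ passes over the data.

## 4. Comparison with other weights

For a positive continuous function $\omega$, replace $B$ in (2) by $B_\omega=\mathbb E[\omega(z)xx^{\mathsf T}]$. The familiar choices are as follows.

| Preconditioner | Weight $\omega$ |
|---|---|
| Hessian, or exact Fisher | $\ell''$ |
| Empirical Fisher | $\sigma^2$ |
| Rescaled empirical Fisher matrix [12]; Böhning–Lindsay bound [16] | constant |
| Jaakkola–Jordan bound [17] | $\tanh(z/2)/(2z)$ |
| Normalization by a power of the loss | $\sigma^2/\ell^q$ |

**Proposition 4.1.** *Consider the population problem with $d=1$ and $a$ uniform on $[-\sqrt3,\sqrt3]$. Fix any $\eta>0$.*

*(a) Let the label be an independent fair sign. If $\omega=\ell''$, or $\omega=\sigma^2/\ell^q$ with $1<q<2$, the iterates diverge from every sufficiently large $\theta^0$.*

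*(b) For the same labels, let $\omega=\sigma^2/\ell^q$ with $q<1$ or $q\ge2$. Then $(F(\theta^1)-F_*)/(F(\theta^0)-F_*)\to1$ as $\theta^0\to\infty$.*

*(c) Let $y=\operatorname{sign}a$ and $\theta^0=0$. If $\omega$ is constant or is the Jaakkola–Jordan weight, then $F(\theta^k)-F_*\ge c/\sqrt k$ for all $k\ge1$, with $c>0$ depending on $\eta$ and $\omega$.*

*Proof.* In (a) and (b), $F$ and $B_\omega$ are even. As $t\to\infty$, both $F(t)/t$ and $F'(t)$ tend to $\sqrt3/4$. Moreover,

$$
tB_\omega(t)=\frac1{2\sqrt3\,t^2}\int_{-\sqrt3t}^{\sqrt3t}z^2\omega(z)\,dz,\qquad \frac{t^+}{t}=1-\frac{\eta F'(t)}{tB_\omega(t)},
$$

where $t^+$ is the next iterate. The weight $\sigma^2/\ell^q$ is asymptotic to $|z|^{-q}$ as $z\to-\infty$ and to $e^{-(2-q)z}$ as $z\to\infty$. So $tB_\omega\asymp t^{1-q}$ for $q<2$, and $tB_\omega\ge ct$ for $q\ge2$. For $\omega=\ell''$ we get $tB_\omega\asymp t^{-2}$.

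In (a), $tB_\omega\to0$, so every sufficiently large iterate at least doubles in absolute value. In (b), $tB_\omega\to\infty$, so $t^+/t\to1$.

In (c), $x$ is uniform on $[0,\sqrt3]$ and $F_*=0$. Both weights are at least $c/(1+z)$ for $z\ge0$. For $t\ge0$, direct integration gives

$$
F(t)\ge\frac c{1+t},\qquad 0<-F'(t)\le\frac C{(1+t)^2},\qquad B_\omega(t)\ge\frac c{1+t}.
$$

Thus $0<t^+-t\le C/(1+t)$, and $(1+\theta^k)^2\le1+Ck$. ∎

*Remark 4.1.* By the uniform law of large numbers, each finite piece of these trajectories is the limit of sample trajectories as $n\to\infty$. Theorem 3.6(a) therefore fails for all these weights, and $q=1$ is the only admissible exponent.

## 5. Conclusions

Dividing each term of the empirical Fisher matrix by its loss gives a method for logistic regression that needs no second derivatives and no line search. On centered log-concave designs, its step size and contraction factor are absolute constants, whatever the labels. The same estimates give Newton's method a logarithmic iteration count and reduce the cost of a logistic fit to that of least squares plus logarithmically many passes.

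The constants have not been optimized. The results concern binary models without an intercept, and they make no claim once the loss is below the resolution of the sample. Intercepts with rare classes and multiclass cross-entropy are left for further work.

## Appendix A. Convergence proofs

### A.1. Proof of the curvature estimates

*Proof of Proposition 3.1.* Let $\xi\perp u$ with $\|\xi\|\le1$, and put $p=x^{\mathsf T}u$ and $r=x^{\mathsf T}\xi$, so that $z=tp$. We first show that

$$
\mathbb E\bigl[\phi(z)(1+r^2)\bigr]\le C/\tau. \tag{19}
$$

If $t<1$, this follows from $\tau\le\sqrt2$, $\mathbb Er^2\le K$ and the boundedness of $\phi$. If $t\ge1$, use

$$
\phi(z)\le\sum_{j\ge1}(1+j)^2e^{1-j}\,\mathbf 1\{|p|\le j/t\}.
$$

Apply (8) with $s=j/t\ge1/\tau\ge\rho$, and sum over $j$.

(a) Let $v=\alpha\tau u+\xi$, scaled so that $\|v\|_\theta=1$. Then $x^{\mathsf T}v=\alpha\tau p+r$. On the event $|p|\le1/\tau$ we have $|z|\le1$ and $\ell''(z)\ge\ell''(1)$. The lower bound is now (9) with $s=1/\tau$.

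For the upper bound, use $(x^{\mathsf T}v)^2\le2\tau^2p^2+2r^2$. If $t\ge1$, then $\tau^2p^2\le2z^2$, and (5) and (19) apply. If $t<1$, the second-moment bound suffices.

(b) Inequality (9), with $\xi=0$, $\alpha=1$ and $s=1/\tau$, shows that $|p|\le1/\tau$ has probability at least $1/(K\tau)$. Hence $F\ge\ell(1)/(K\tau)$.

(c) The definition of $h$ and (6) give

$$
\theta^{\mathsf T}g=F-\mathbb Eh,\qquad \theta^{\mathsf T}B\theta=F-2\mathbb Eh+\mathbb E[h^2/\ell].
$$

Apply (5) and (19). Together with (b), this also gives $\theta^{\mathsf T}B\theta\le CF$.

(d) Let $\lambda\ge1$. Since $w\le1$,

$$
wr^2\le\lambda^{-2}wz^2+r^2\,\mathbf 1\{|z|\le\lambda|r|\}.
$$

The last term has mean at most $C\lambda/\tau$. For $t\ge1$ this is (8) with $s=\lambda/t$, and for $t<1$ it follows from $\mathbb Er^2\le K$. Therefore

$$
\xi^{\mathsf T}B\xi\le CF\bigl(\lambda^{-2}+\lambda/\kappa\bigr).
$$

Take $\lambda=\max\{1,\kappa^{1/3}\}$. Part (b) and homogeneity give the first claim.

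For the second, $\tau^2u^{\mathsf T}Bu\le2\theta^{\mathsf T}B\theta\le CF$ if $t\ge1$. If $t<1$, then $\tau^2u^{\mathsf T}Bu\le2K\le CF$ by (b). Combine this with the first claim and $\kappa\ge c$. ∎

### A.2. Proof for log-concave designs

*Proof of Theorem 3.6.* Work in whitened coordinates, on the event of Proposition 2.1. By enlarging the constant in the sample size, we can make $R\rho$ smaller than any given absolute constant. Since $\tau(\theta^0)\le2R$, Theorem 3.5 gives (a).

Suppose now that $F_*\ge c_1/R$ for an absolute constant $c_1$. Then $F_*\ge C_0\rho$, so $N=\infty$. By (15), the iterates lie in a ball $\{\tau\le C_1R\}$, and we may assume $C_1R\rho\le1$. By (14), any accumulation point $\hat\theta$ is a minimizer.

On this ball, Proposition 3.1(a) and $\|v\|\le\tau\|v\|_\theta$ give $H\succeq cR^{-3}I$. The minimizer is therefore unique, and

$$
\|\theta^k-\hat\theta\|^2\le CR^3\bigl(F(\theta^k)-F_*\bigr)\le CR^4(1-c\eta)^k .
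$$

The last step uses $F(\theta^0)\le\log2+\sqrt K\,R$.

It remains to verify $F_*\ge c_1/R$. Under the hypothesis of (b), this is Proposition 3.1(b) at $\hat\theta$.

Suppose instead that the labels follow the logistic model with parameter $\theta_\natural$. Let $P$ and $P_n$ be the population and empirical laws of $x$. Given the covariate, each label has probability at least $\sigma(|x^{\mathsf T}\theta_\natural|)$. By population regularity, every $\theta$ therefore satisfies

$$
P\{x^{\mathsf T}\theta\le0\}\ge\sigma(1)\,P\{|x^{\mathsf T}\theta_\natural|\le1\}\ge c/R .
$$

Fact 2 of Appendix B, applied to halfspaces, gives $P_n\{x^{\mathsf T}\theta\le0\}\ge c/(4R)$ for all $\theta$, with probability at least $1-\delta$. Each such example has loss at least $\log2$, which proves the bound on $F_*$. ∎

### A.3. Proof for backtracking

*Proof of Theorem 3.7.* Constants may now depend on $\Lambda$. Consider a point with $\tau\rho\le1/2$ and $F\le\log2$. If $g=0$, the method stays at a minimizer, so assume $g\ne0$. By (4) and Proposition 3.1(d),

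$$
\gamma\le CF,\qquad |g^{\mathsf T}\xi|\le CF\kappa^{-1/3}\|\xi\|\quad(\xi\perp u). \tag{20}
$$

Put $\Delta=-g^{\mathsf T}v=v^{\mathsf T}Mv=g^{\mathsf T}M^{-1}g$. Condition (17) gives

$$
\Delta\ge\frac{\|v\|_\theta^2}{\Lambda\tau},\qquad \Delta\ge\frac{\tau\gamma^2}\Lambda. \tag{21}
$$

Since $\Delta\le\gamma\|v\|_\theta$, it follows that $\|v\|_\theta\le\Lambda\tau\gamma\le C\kappa$.

*Decrease.* By (10), (21) and $\kappa\ge c$, the test (18) holds for all $\eta\le c'/\kappa$, for a small enough constant $c'$. The accepted step is thus at least $c/\kappa$. By (21) and (11), the loss decreases by at least

$$
c\,\frac{\tau\gamma^2}{\kappa}=c\,\frac{\gamma^2}F\ge c\,(F-F_*). \tag{22}
$$

*Norm of the next iterate.* We claim that $\|\theta^+\|\le t$ whenever $\kappa>C_4$, for a sufficiently large constant $C_4\ge1$. Since $F\le\log2$, taking $C_4$ large also makes $t$ large.

By Proposition 3.1(c), $\gamma\ge\theta^{\mathsf T}g\ge F/2$. Multiplying the two bounds in (21) gives $\Delta\ge F\|v\|_\theta/(2\Lambda)$. Write $v=\alpha\tau u+\xi$. For large $C_4$, (20) gives $|g^{\mathsf T}\xi|\le\Delta/2$, and hence

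$$
-\alpha\,\tau u^{\mathsf T}g\ge\frac{F\|v\|_\theta}{4\Lambda}.
$$

As $0<\tau u^{\mathsf T}g\le\gamma\le CF$, we obtain $\alpha<0$ and $\|\xi\|\le C_5|\alpha|$, with $C_5$ independent of $C_4$. With $s=\eta|\alpha|\tau/t$, the next iterate is

$$
\theta^+=(1-s)\theta+\eta\xi,\qquad \|\eta\xi\|\le C_5s .
$$

If $s\le3/2$, then $\|\theta^+\|^2\le(1-s)^2t^2+C_5^2s^2\le t^2$, once $t^2\ge3C_5^2$.

The case $s>3/2$ cannot occur. Let $z_+$ and $z_-$ denote positive and negative parts. By (9) with slab width one, $\mathbb E|z|\ge t/K$. Since $\ell(z)\ge z_-$, we have $\mathbb Ez_+\ge t/K-1$. If $s>3/2$, then

$$
F(\theta^+)\ge(s-1)\,\mathbb Ez_+-\sqrt K\,C_5s\ge s\Bigl(\frac{t/K-1}3-\sqrt K\,C_5\Bigr)>1
$$

for large $t$, which contradicts (18). This proves the claim.

*Induction.* If $\kappa>C_4$, the claim shows that $\kappa$ does not increase. If $\kappa\le C_4$, then $\tau(\theta^+)\le\tau(1+CC_4)$, so the next value of $\kappa$ is at most $C_6=C_4(1+CC_4)$.

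Initially $\kappa=F=\log2$. Any iterate with $\kappa\le C_6$ and $F\ge2C_6\rho$ has $\tau\rho\le1/2$, so the preceding argument applies to it. Hence $\kappa\le C_6$ until the loss falls below $2C_6\rho$. During this time (22) holds, and the accepted step is at least $c/C_6$, which bounds the number of tests. ∎

## Appendix B. Regularity of log-concave samples

We use three published results. All constants in this appendix are absolute.

**Fact 1** ([18, Theorem 5.14], [19, Theorem 2]). Two-dimensional marginals of an isotropic log-concave vector are isotropic and log-concave. There are $b_0\in(0,1]$ and $C$ such that each has a density $f$ with $f\ge b_0$ on $[-b_0,b_0]^2$ and $f(p,r)\le Ce^{-b_0(|p|+|r|)}$ everywhere.

**Fact 2** (relative deviations and Sauer's lemma; see [20, Theorem 5.1]). Consider a class of sets of VC dimension at most $V$, where $V\ge1$. With probability at least $1-\delta/2$, every set $S$ in the class satisfies

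$$
P_n(S)\le2P(S)+\epsilon,\qquad P(S)\le2P_n(S)+\epsilon,\qquad \epsilon=\frac{CV\log(2n/\delta)}n .
$$

**Fact 3** ([21, Theorem 3.6]). Let $x_1,\dots,x_n$ be independent copies of an isotropic log-concave vector in $\mathbb R^D$, with $n\le e^{\sqrt D}$. With probability at least $1-e^{-\sqrt D}$, every unit vector $\xi$ and every nonempty index set $J$ satisfy

$$
\sum_{i\in J}(x_i^{\mathsf T}\xi)^2\le C\bigl(D+|J|\log^2(2n/|J|)\bigr).
$$

*Proof of Proposition 2.1.* Regularity is unchanged by sign flips, so we take $x_i=\Sigma^{-1/2}a_i$. Appending independent standard Gaussian coordinates preserves isotropy and log-concavity, so we may assume $d\ge2$.

For Fact 3 only, append further Gaussian coordinates to reach dimension $D=d+\lceil L^2\rceil$. With probability at least $1-\delta/2$, we get

$$
\sum_{i\in J}(x_i^{\mathsf T}\xi)^2\le C(d+|J|)L^2 \tag{23}
$$

for all unit $\xi\in\mathbb R^d$ and all $J$. Apply Fact 2 to Boolean combinations of at most seven affine halfspaces in $\mathbb R^d$. This class has VC dimension $O(d)$, so we may take $\epsilon=CdL/n\ge1/n$. We work on the intersection of the two events.

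*Upper bounds.* The left side of (8) increases when $\xi$ is lengthened, so assume $\|\xi\|=1$. Let $S$ be either $\{|p|\le s(1+|r|)\}$ or the whole space.

By Fact 1, there is $T\le CL$ with $P\{|r|>T\}\le1/n$. By Fact 2, at most $3n\epsilon$ sample points have $|r|>T$. By (23), they contribute at most $CdL^3/n$ to $P_nr^2$. For the truncated part,

$$
\begin{aligned}
P_n\bigl[(1+\min\{r^2,T^2\})\mathbf 1_S\bigr]
&=P_n(S)+\int_0^T2b\,P_n\bigl(S\cap\{|r|>b\}\bigr)\,db\\
&\le2P\bigl[(1+r^2)\mathbf 1_S\bigr]+(1+T^2)\epsilon .
\end{aligned}
$$

Adding the two contributions gives

$$
P_n\bigl[(1+r^2)\mathbf 1_S\bigr]\le2P\bigl[(1+r^2)\mathbf 1_S\bigr]+CdL^3/n .
$$

Take $C_*\ge1$. If $S$ is the whole space, the population average is $2$, which gives the second-moment bound. Otherwise Fact 1 bounds it by

$$
C\int(1+r^2)\,2s(1+|r|)\,e^{-b_0|r|}\,dr\le Cs .
$$

This proves (8) for $s\ge\rho$.

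*Lower bound.* By homogeneity, take $\xi=\beta\xi_0$ with $\xi_0\perp u$ a unit vector, $\beta\ge0$ and $\alpha^2+\beta^2=1$. Replacing $u$ by $-u$ if needed, assume $\alpha\ge0$. For $s\le1$, let

$$
S=\{b_0s/2\le p\le b_0s,\quad b_0/2\le x^{\mathsf T}\xi_0\le b_0\}.
$$

On $S$ we have $|p|\le s$ and $\alpha p/s+r\ge b_0/2$. Fact 1 gives $P(S)\ge b_0^3s/4$. If $C_*$ is large enough, then $\epsilon\le b_0^3s/8$ for all $s\ge\rho$. Fact 2 then gives $P_n(S)\ge b_0^3s/16$, which proves (9).

The population estimates used above hold for every $s>0$ in (8) and every $0<s\le1$ in (9). This gives the last assertion. ∎
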